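# A Short Convergence Proof for the Mukai–Polak Second Order Method, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fletcher [6], [7] showed that an augmented Lagrangian becomes a smooth exact penalty function when its multiplier is replaced by a least squares estimate. In 1975, Mukai and Polak [11] applied this function to problems of the form $\min\{f(x)\mid g(x)=0,\ h(x)\le 0\}$. They combined it with squared slack variables, a test for raising the penalty coefficient, and a Newton iteration that uses negative curvature. Related algorithms have since been analyzed by Glad and Polak [8], Facchinei and Lucidi [5], Estrin et al. [4], Goyens, Eftekhari and Boumal [9], and Curtis, Guo and Robinson [2].

The main result of [11], its Theorem 3, has two parts. Part (a) asserts that the method finds points satisfying second order necessary conditions, and that the points at which the penalty is raised do not accumulate. Part (b) concerns runs in which the penalty is raised finitely often. It asserts that an accumulation point satisfying nondegenerate sufficiency conditions attracts the whole sequence superlinearly, and quadratically if the third derivatives are Lipschitz. The proof in [11] draws on three other papers: Martensson's convexification theorem [10], Polak's algorithm model [14], and the analysis of an extended Newton method in [12].

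We give a direct proof that uses none of these and needs one derivative less. It rests on three observations. (i) A single identity, (5) below, bounds the penalty and, once differentiated, replaces the convexification theorem. (ii) A second order expansion is needed only at feasible stationary points, where it follows from the product rule. (iii) Wherever the method would take a step, its step size inequalities hold strictly for small steps, so continuity replaces all uniform descent estimates.

Read literally, the theorem in [11] is false, and we prove it with two qualifications. First, part (a) applies to accumulation points at which the constraint Jacobian has full rank. This covers its evident meaning, since [11] derives it from a theorem that confines the iterates to a closed set of such points. Second, part (b) needs the limiting Hessian of the penalty function to be nonsingular and, for the rates, to pass the algorithm's own determinant test strictly. Section 5 shows by examples that these qualifications cannot be dropped. It also shows that part (b) holds with no added hypothesis once two tests in the algorithm are changed. All references to [11] are to the 1975 memorandum.

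## 2. Slack Variables and Second Order Conditions

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be twice continuously differentiable. Our problem is

$$\min\{f(x)\mid g(x)=0,\ h(x)\le 0\}, \tag{1}$$

with Lagrangian $\ell(x,\mu,\nu)=f(x)+\langle\mu,g(x)\rangle+\langle\nu,h(x)\rangle$. Superscripts denote components, and matrices carry the Euclidean operator norm. We write $\succeq0$ and $\succ0$ for positive semidefinite and positive definite.

**Definition 1:** Let $x$ be feasible and let $J=\{k\mid h^k(x)=0\}$. We call $x$ *regular* if the gradients of $g^1,\dots,g^m$ and of $h^k$, $k\in J$, are linearly independent at $x$. Let $T$ be the subspace orthogonal to these gradients.

A regular $x$ satisfies *SONC* (second order necessary conditions) if there are $\mu$ and $\nu\ge0$, with $\nu^k=0$ for $k\notin J$, such that $\nabla_x\ell=0$ and $\nabla^2_{xx}\ell\succeq0$ on $T$. It satisfies *NSOSC* (nondegenerate second order sufficiency conditions) if, in addition, $\nu^k>0$ for all $k\in J$ and $\nabla^2_{xx}\ell\succ0$ on $T$. □

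By linear independence, the multipliers are unique, and omitting any active gradient enlarges $T$. Hence our form of nondegeneracy is equivalent to that of [11], where omitting the active inequalities with $\nu^k=0$ must leave $T$ unchanged.

For $z=(x,y)\in\mathbb R^{n+p}$ and $\lambda=(\mu,\nu)$, put

$$G(z)=\big(g(x),\ h^1(x)+(y^1)^2,\dots,h^p(x)+(y^p)^2\big),\qquad L(z,\lambda)=f(x)+\langle\lambda,G(z)\rangle .$$

Let $A(z)$ be the Jacobian of $G$, and let $\mathcal R$ be the open set on which $A$ has full row rank. We say that $z$ satisfies SONC (NSOSC) if $G(z)=0$ and $x$ satisfies SONC (NSOSC).

The following lemma is known ([11]; see also [3]).

**Lemma 1:** Let $G(z)=0$. Then $z\in\mathcal R$ if and only if $x$ is regular. If $z\in\mathcal R$ and $\nabla_zL(z,\lambda)=0$, then $z$ satisfies SONC (NSOSC) if and only if $\nabla^2_{zz}L(z,\lambda)\succeq0$ ($\succ0$) on $\ker A(z)$.

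**Proof:** Here $x$ is feasible, and $y^k=0$ exactly when $k\in J$. The $y$ components of $A^T\lambda$, and of $\nabla_zL$, are $2\nu^ky^k$. They vanish exactly when $\nu^k=0$ for all $k\notin J$. This proves the first assertion. It also shows that $\nabla_zL=0$ means $\nabla_x\ell=0$ and $\nu^k=0$ for $k\notin J$.

A vector $\zeta=(\xi,\eta)\in\ker A$ is specified by choosing $\xi\in T$ and $\eta^k$, $k\in J$, freely; the other $\eta^k$ are then determined by $\xi$. In these independent variables,

$$\langle\zeta,\nabla^2_{zz}L\,\zeta\rangle=\langle\xi,\nabla^2_{xx}\ell\,\xi\rangle+2\sum_{k\in J}\nu^k(\eta^k)^2,$$

which proves the second assertion. □

## 3. The Modified Lagrangian

On $\mathcal R$, define

$$E=(AA^T)^{-1}A,\qquad \lambda(z)=-E\,\nabla_zf,\qquad \Lambda=\frac{\partial\lambda}{\partial z},\qquad B=E\Lambda^T. \tag{2}$$

Let $r(z)$ and $W(z)$ denote $\nabla_zL$ and $\nabla^2_{zz}L$ evaluated at $(z,\lambda(z))$. Fletcher's function and its gradient are

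$$\psi_c(z)=L(z,\lambda(z))+\tfrac12c\|G(z)\|^2, \tag{3}$$

$$\nabla\psi_c=r+(\Lambda+cA)^TG. \tag{4}$$

Since $EA^T=I$ and $Er=0$, we obtain the identity (cf. [11, (25), (29)])

$$E\,\nabla\psi_c=(cI+B)\,G. \tag{5}$$

For a fixed $\gamma>0$, the algorithm uses the test function and approximate Hessian

$$t_c=\gamma\|G\|^2-\langle G,E\,\nabla\psi_c\rangle, \tag{6}$$

$$H_c=W+A^T\Lambda+\Lambda^TA+cA^TA+c\sum_kG^k\,\nabla^2G^k. \tag{7}$$

All these functions are continuous on $\mathcal R$. By (5),

$$t_c\le(\gamma+\|B\|-c)\,\|G\|^2. \tag{8}$$

**Proposition 1:** Let $z^*\in\mathcal R$, $t_c(z^*)\le0$ and $\nabla\psi_c(z^*)=0$, and write $H^*=H_c(z^*)$. Then $G(z^*)=0$, $r(z^*)=0$, and, as $e\to0$,

$$\nabla\psi_c(z^*+e)=H^*e+o(\|e\|), \tag{9}$$

$$\psi_c(z^*+e)=\psi_c(z^*)+\tfrac12\langle e,H^*e\rangle+o(\|e\|^2). \tag{10}$$

Moreover, at $z^*$,

$$EH^*=(cI+B)A. \tag{11}$$

If the second derivatives of $f,g,h$ are Lipschitz near $x^*$, the remainder in (9) is $O(\|e\|^2)$.

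**Proof:** From (6) we get $G(z^*)=0$, and then (4) gives $r(z^*)=0$. The first term of (4) has Jacobian $W+A^T\Lambda$. The second is a continuous matrix times a differentiable vector that vanishes at $z^*$, so it has Jacobian $(\Lambda+cA)^TA$ there. The sum is $H^*$, which proves (9). In the Lipschitz case, $W$, $A$ and $\Lambda$ are Lipschitz near $z^*$, so both terms have remainder $O(\|e\|^2)$.

Integrating (9) along a segment gives (10). For (11), evaluate (5) at $z^*+s\zeta$, divide by $s$, and let $s\to0$. □

**Definition 2:** A point $z\in\mathcal R$ is *terminal* for $c$ if $t_c(z)\le0$, $\nabla\psi_c(z)=0$ and $H_c(z)\succeq0$. □

**Proposition 2:** A terminal point $z^*$ satisfies SONC. If it satisfies NSOSC and $cI+B(z^*)$ is nonsingular, then $H^*\succ0$.

**Proof:** At $z^*$ we have $G=0$ and $r=0$. By (7), $H^*$ and $W$ define the same quadratic form on $\ker A$, so Lemma 1 gives SONC. Under the further hypotheses, let $H^*\zeta=0$. Then $A\zeta=0$ by (11), hence $\langle\zeta,W\zeta\rangle=0$, and Lemma 1 gives $\zeta=0$. □

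## 4. The Algorithm

We put $\psi_c=+\infty$ outside $\mathcal R$, so that a trial point outside $\mathcal R$ is rejected. This alters no run for which the instructions of [11] are defined.

**Algorithm** (Mukai and Polak [11])

*Parameters:* $\alpha,\beta\in(0,1)$; $\gamma,\varepsilon_0>0$; $0<c_0<c_1<\cdots$ with $c_j\to\infty$; $z_0\in\mathcal R$.

*Step 0:* Start with $i=j=0$.

*Step 1:* Put $c=c_j$. If $t_c(z_i)>0$, record $w_{j+1}=z_i$, increase $j$ by one, and repeat this step.

*Step 2:* Put $b_i=\nabla\psi_c(z_i)$ and $H_i=H_c(z_i)$. If $b_i=0$ and $H_i\succeq0$, stop.

*Step 3:* If $H_i\succeq0$ and $\det H_i\ge\varepsilon_0$, take the Newton direction $u_i=-H_i^{-1}b_i$. Otherwise take $u_i=-b_i+v_i$, where $v_i$ is any vector satisfying, for $(b,H)=(b_i,H_i)$,

$$v\in\arg\min_{\|\zeta\|\le1}\langle\zeta,H\zeta\rangle,\qquad\langle b,v\rangle\le0. \tag{12}$$

*Step 4:* Put $q_i(s)=s\langle b_i,u_i\rangle+\frac12s^2\langle u_i,H_iu_i\rangle$. Let $s_i$ be the largest $s\in\{1,\beta,\beta^2,\dots\}$ such that

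$$q_i'(s)\le0,\qquad\psi_c(z_i+su_i)-\psi_c(z_i)\le\alpha q_i(s). \tag{13}$$

Put $z_{i+1}=z_i+s_iu_i$, increase $i$ by one, and return to Step 1. □

This is the algorithm of [11] with its steps regrouped. Since a quadratic form is even, (12) describes exactly the solutions of the direction finding problem [11, (30)], whose value is negative exactly when $H_i\not\succeq0$. Since $q_i'$ is affine and $q_i'(0)\le0$, the powers of $\beta$ with $q_i'(s)\le0$ are exactly the trial steps of [11, Steps 8 and 9]. For the same reason,

$$q_i\ \text{is nonincreasing on }[0,s_i]. \tag{14}$$

One lemma will show both that the line search ends and that the method converges.

**Lemma 2:** Let $z\in\mathcal R$ satisfy $t_c(z)\le0$ without being terminal, and put $b=\nabla\psi_c(z)$, $H=H_c(z)$. Suppose that either $H\succ0$ and $u=-H^{-1}b$, or $u=-b+v$ with $v$ as in (12). Put $q(s)=s\langle b,u\rangle+\frac12s^2\langle u,Hu\rangle$. Then, for all small $s>0$,

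$$q'(s)<0,\qquad\psi_c(z+su)-\psi_c(z)<\alpha q(s)<0. \tag{15}$$

**Proof:** If $b\ne0$, then $\langle b,u\rangle<0$. If $b=0$, then $H\not\succeq0$, so $u=v$ and $\langle u,Hu\rangle<0$. In both cases $q'(s)$ and $q(s)$ are negative for small $s>0$. Also,

$$\frac{\psi_c(z+su)-\psi_c(z)}{q(s)}\to1>\alpha\qquad(s\downarrow0),$$

by differentiability in the first case and by (10) in the second. □

In the next proof, the idea that a decrease persists under perturbation goes back to Polak [13], and the argument for (b)(i) is the usual capture argument (see [1]). That the third derivative terms can be omitted without losing the quadratic rate is due to Fletcher [7]; see also [4].

**Theorem 1:** Let $f,g,h$ be twice continuously differentiable. Then Step 4 always finds a step, and every run of the Algorithm has the following properties.

**(a)**

- (i) If $\{w_j\}$ is finite and $\{z_i\}$ is infinite, every accumulation point of $\{z_i\}$ in $\mathcal R$ satisfies SONC.
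- (ii) If $\{z_i\}$ is finite, its last element satisfies SONC.
- (iii) If $\{w_j\}$ is infinite, it has no accumulation point in $\mathcal R$.

In particular, the words "in $\mathcal R$" may be deleted when the iterates lie in a closed set contained in $\mathcal R$.

**(b)** Let $\{w_j\}$ be finite, with final penalty coefficient $c$. Let $\{z_i\}$ be infinite, with an accumulation point $z^*$ satisfying NSOSC. Then $H^*=H_c(z^*)$ is nonsingular unless $-c$ is an eigenvalue of $B(z^*)$. Furthermore:

- (i) If $H^*$ is nonsingular, then $z_i\to z^*$.
- (ii) If $\det H^*>\varepsilon_0$, then $\|z_{i+1}-z^*\|/\|z_i-z^*\|\to0$. If, in addition, the second derivatives of $f,g,h$ are Lipschitz near $x^*$ (as they are for $C^3$ data), then $\|z_{i+1}-z^*\|\le M\|z_i-z^*\|^2$ for some $M$ and all large $i$.

**Proof:** Lemma 2, applied at $z_i$, shows that Step 4 finds a step.

(a)(iii) Since $t_{c_j}(w_{j+1})>0$, inequality (8) gives

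$$\|B(w_{j+1})\|>c_j-\gamma\to\infty. \tag{16}$$

As $B$ is continuous on $\mathcal R$, the $w_j$ cannot accumulate there.

(a)(ii) By (iii), Step 1 cannot repeat forever at one point. A finite sequence therefore ends in Step 2, at a terminal point, and Proposition 2 applies.

(a)(i) Discard the finitely many iterations that precede the final value of $c$. Let $z^*\in\mathcal R$ be an accumulation point. Then $t_c(z^*)\le0$. By (13) and (14), $\psi_c(z_i)$ is nonincreasing, and hence

$$d_i:=\psi_c(z_i)-\psi_c(z^*)\downarrow0. \tag{17}$$

By Proposition 2, it suffices to show that $z^*$ is terminal. Suppose it is not, and take a subsequence converging to $z^*$ on which Step 3 always uses the same formula. If this is Newton's formula, then $H_c(z^*)\succeq0$ and $\det H_c(z^*)\ge\varepsilon_0$, so $H_c(z^*)\succ0$. Otherwise, refine the subsequence so that $v_i$ converges; the limit satisfies (12) at $z^*$. In either case, $u_i$ converges to a direction $u$ to which Lemma 2 applies at $z^*$.

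Fix a power $s$ of $\beta$ satisfying (15) at $z^*$; in particular, $z^*+su\in\mathcal R$. The inequalities (15) are strict, so this same $s$ satisfies (13) far along the subsequence. There $s_i\ge s$, and (14) gives

$$d_{i+1}-d_i\le\alpha q_i(s_i)\le\alpha q_i(s)\to\alpha q(s)<0,$$

contradicting (17).

(b) By Lemma 1, $z^*\in\mathcal R$, so $z^*$ is terminal, as just shown. Proposition 2 gives the assertion about $B(z^*)$. Put $e_i=z_i-z^*$, which is nonzero because the Algorithm does not stop.

(b)(i) Here $H^*\succ0$. For $z_i$ near $z^*$ we have $H_i\succ0$, so $u_i$ is $-H_i^{-1}b_i$ or $-b_i$. By (9) and (10), there are $\rho,K>0$ such that

$$\|e_i\|\le\rho\quad\Longrightarrow\quad\|e_{i+1}\|\le\|e_i\|+\|u_i\|\le K\sqrt{d_i}.$$

The premise holds for infinitely many $i$, and $K\sqrt{d_i}\le\rho$ for all large $i$. By induction the premise holds for all large $i$, and so $e_i\to0$.

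(b)(ii) By (i), $H_i\to H^*$, so Step 3 eventually takes the Newton direction. By (9),

$$e_i+u_i=H_i^{-1}\big[(H_i-H^*)e_i-(b_i-H^*e_i)\big]=o(\|e_i\|), \tag{18}$$

and this is $O(\|e_i\|^2)$ in the Lipschitz case. Now $q_i'(1)=0$ and $q_i(1)=-\frac12\langle u_i,H_iu_i\rangle$. By (18) and (10), both $q_i(1)$ and $\psi_c(z_i+u_i)-\psi_c(z_i)$ equal

$$-\tfrac12\langle e_i,H^*e_i\rangle+o(\|e_i\|^2).$$

Since $\alpha<1$, we eventually have $s_i=1$. Then $e_{i+1}=e_i+u_i$, and (18) gives both rates. □

## 5. The Added Hypotheses

Theorem 3 of [11] omits the conditions on $H^*$ in (b) and the words "in $\mathcal R$" in (a). The following examples show that they are needed. Both have polynomial data and $p=0$, all their feasible points are regular, and all their iterates lie in $\mathcal R$.

**Example 1:** Let the parameters be arbitrary, and choose $a$ with $0\le c_0-a<2\varepsilon_0$. For $x=(\sigma,\tau)\in\mathbb R^2$, let

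$$g=\tau(\tau-1),\qquad f=\tfrac14\sigma^2+\tfrac12ag^2,\qquad z_0=(1,0).$$

Both $(0,0)$ and $(0,1)$ satisfy NSOSC. On $\mathcal R$ we have $\lambda=-ag$ and $\psi_c=\frac14\sigma^2+\frac12(c-a)g^2$. At a feasible point, $t_{c_0}=0$ and $H_{c_0}=\operatorname{diag}(\frac12,\,c_0-a)$. So the penalty is not raised there, and the Newton direction is refused.

If $a<c_0$, then $v_i=0$. If $a=c_0$, then (12) also permits $v_i=(0,(-1)^i)$. With either choice the unit step preserves feasibility. It is accepted, because $q_i'(1)=-\sigma_i^2/8$ and the change in $\psi_{c_0}$ equals $q_i(1)=-3\sigma_i^2/16$.

Thus for $a<c_0$ we get $z_i=(2^{-i},0)$: the matrix $H^*$ is nonsingular, but convergence is only linear. For $a=c_0$ and the alternating choice of $v_i$, the sequence accumulates at both $(0,0)$ and $(0,1)$, however small $\varepsilon_0$ may be. □

**Example 2:** Let $n=m=1$, $\kappa\in\{0,1\}$, $c_0\ge\max\{\gamma,\varepsilon_0\}$, and

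$$g(x)=1+x^2+x^3,\qquad f'(x)=\kappa xg'(x),\qquad z_0=1.$$

Every $x\ge0$ is infeasible. Every $x>0$ lies in $\mathcal R$, and there $\lambda=-\kappa x$ and

$$\psi_c'=g\,(cg'-\kappa),\qquad H_c=g'(cg'-\kappa)+cgg'',\qquad t_c=g^2(\gamma-c+\kappa/g').$$

If $x>0$ and $t_c(x)\le0$, then $cg'-\kappa>0$. Hence $H_c>cgg''>\varepsilon_0$ and $0<\psi_c'/H_c<g'/g''<x$. The iterates therefore decrease and stay positive. By Theorem 1(a)(ii) they form an infinite sequence, and its limit is infeasible.

For $\kappa=0$ the penalty is never raised, so (a)(i) fails without the words "in $\mathcal R$".

For $\kappa=1$, a final coefficient $c$ would give $g'(z_i)\ge1/c$ for large $i$. The limit would then lie in $\mathcal R$, contrary to Theorem 1(a)(i). So $\{w_j\}$ is infinite and bounded, and (a)(iii) fails without those words. □

The defect shown by Example 1 can be removed from the algorithm itself.

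**Theorem 2:** Let $f,g,h$ be twice continuously differentiable. In Step 1, replace the condition $t_c(z_i)>0$ by $c<\gamma+\|B(z_i)\|$. In Step 3, replace $\varepsilon_0$ by $\min\{\varepsilon_0,\|b_i\|\}$. Then Theorem 1(a) remains true. If $\{w_j\}$ is finite and $\{z_i\}$ is infinite with an accumulation point $z^*$ satisfying NSOSC, then $z_i\to z^*$ superlinearly. The rate is quadratic if the second derivatives of $f,g,h$ are Lipschitz near $x^*$.

**Proof:** Raising the penalty still implies (16), and leaving Step 1 still implies $t_c(z_i)\le0$, by (8). If Step 3 is reached with $H_i\succeq0$, then $b_i\ne0$, so the Newton direction is taken only when $H_i\succ0$.

The threshold $\varepsilon_0$ entered the proof of (a) only to show that $H_c(z^*)\succ0$ at a nonterminal limit of iterates that use the Newton direction. At such a point $H_c(z^*)\succeq0$, so $\nabla\psi_c(z^*)\ne0$, and

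$$\det H_c(z^*)\ge\min\{\varepsilon_0,\|\nabla\psi_c(z^*)\|\}>0.$$

Thus (a) holds as before.

For the remaining claims, the new test gives $c\ge\gamma+\|B(z^*)\|$. Hence $cI+B(z^*)$ is nonsingular, and $H^*\succ0$ by Proposition 2. The proof of (b)(i) gives $z_i\to z^*$. Since $b_i\to0$ and $\det H_i\to\det H^*>0$, the Newton direction is eventually taken, and the proof of (b)(ii) applies. □

## Conclusion

The convergence theory of the Mukai–Polak method follows from the identity (5), one expansion at feasible stationary points, and the strictness of the step size inequalities. As in [11], nothing is guaranteed at accumulation points where the constraint Jacobian loses rank. When the penalty settles and an accumulation point satisfies NSOSC, the original method converges superlinearly if $\det H^*>\varepsilon_0$, and the amended method does so without that condition. In both cases, Lipschitz second derivatives suffice for the quadratic rate.

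## References

[1] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[2] F.E. Curtis, L. Guo and D.P. Robinson, "A local-linearly convergent algorithm for nonconvex equality-constrained optimization", arXiv:2608.12665 (2026).

[3] L. Ding and S.J. Wright, "On squared-variable formulations", arXiv:2310.01784 (2023).

[4] R. Estrin, M.P. Friedlander, D. Orban and M.A. Saunders, "Implementing a smooth exact penalty function for equality-constrained nonlinear optimization", arXiv:1910.04300 (2019).

[5] F. Facchinei and S. Lucidi, "Convergence to second order stationary points in inequality constrained optimization", *Mathematics of Operations Research* 23 (1998) 746–766.

[6] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties", in: *Integer and Nonlinear Programming*, Ed. J. Abadie (North-Holland, Amsterdam, 1970).

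[7] R. Fletcher, "A class of methods for nonlinear programming. III: Rate of convergence", in: *Numerical Methods for Nonlinear Optimization*, Ed. F.A. Lootsma (Academic Press, New York, 1973).

[8] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth", Memo. UCB/ERL M77/54, University of California, Berkeley (1977).

[9] F. Goyens, A. Eftekhari and N. Boumal, "Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian", arXiv:2204.01448 (2022).

[10] K. Martensson, "A new approach to constrained function optimization", *J. Optimization Theory and Applications* 12 (1973) 531–554.

[11] H. Mukai and E. Polak, "A second order method for the general nonlinear programming problem", Memo. ERL-M562, University of California, Berkeley (1975). A journal version appeared in *J. Optimization Theory and Applications* (1978), doi:10.1007/BF00933150.

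[12] H. Mukai and E. Polak, "A second order method for unconstrained optimization", Memo. ERL-M561, University of California, Berkeley (1975).

[13] E. Polak, *Computational Methods in Optimization: A Unified Approach* (Academic Press, New York, 1971).

[14] E. Polak, "On the global stabilization of locally convergent algorithms for optimization and root finding", Memo. ERL-M491, University of California, Berkeley (1974).
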